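\documentclass[]{article}
\usepackage{enumerate}
\usepackage[a4paper]{geometry}
\usepackage{natbib}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{condE}{Condition E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\En}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Optimal uniform convergence rates for deconvolution with penalised MLE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cai, Gu and Kenney proposed to remove additive measurement error from a density by maximising the likelihood with a penalty on the second derivative. Their consistency theorem gives the uniform rate $(\log(n)/n)^{1/32}$ for the fitted density of the observations. In this paper, we obtain the rate $n^{-1/4}$ for every error distribution, under weaker assumptions, and we extend consistency to arbitrarily heavy tails. For bounded support and a class of ordinary smooth errors that includes the Laplace distribution, we show that the same estimator attains the minimax uniform rate, with the correct logarithm, for both the observed and the latent density. For Laplace errors and a twice continuously differentiable density, these rates are $(\log(n)/n)^{4/9}$ and $(\log(n)/n)^{2/9}$. No assumption is made about where the latent density vanishes.
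\end{abstract}

\section{Introduction}

Many quantities can only be recorded after noise has been added to them. The noise may come from an instrument, or it may be deliberate, as when Laplace noise is used to protect confidential records. In both cases, a density estimate computed from the recorded values describes the wrong distribution. Recovering the right one is the problem of deconvolution.

In the model we study, the data are $Y_i=X_i+\epsilon_i$ for $i=1,\ldots,n$. The $X_i$ have an unknown density $f$, the $\epsilon_i$ have distribution $\mu$, and all these variables are independent. The observations therefore have density $g=f*\mu$. The attainable accuracy is well understood for methods that invert the Fourier transform. \citet{Fan} found the optimal pointwise rates, and \citet{LN} found the optimal uniform rates and attained them with wavelets. However, the resulting estimates need not be densities.

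\citet{CGK} introduced a penalised maximum likelihood estimator (P-MLE) $\hat f$, which is always a density, and which outperformed two Fourier-based packages in most of their simulations. Their main theorem concerns a twice continuously differentiable $f$, estimated on an interval $[l,u]$. It states that for a suitable penalty parameter, almost surely, $\hat g=\hat f*\mu$ eventually satisfies
\begin{equation}\label{old}
\norm{\hat g-g}_\infty<C\,|u-l|^{1/8}\left(\frac{\log n}{n}\right)^{1/32}.
\end{equation}
Their proof also assumes that $g$ has finitely many local maxima. The theorem does not cover $\hat f$ itself, and consistency for heavy tails is left as a question. (A journal version appeared in 2025. We have not had access to it, and our comparisons are with the arXiv text.)

Results for related estimators mostly concern integrated losses. \citet{KR} obtained rates in mean integrated squared error for a linear estimator that combines a derivative penalty with least squares. \citet{WH} obtained rates for Tikhonov regularisation with a Poisson likelihood. For Laplace errors, \citet{Scr} and \citet{XJR} studied the unpenalised MLE, whose fitted density converges in Hellinger distance with exponent $3/8$. \citet{DM} showed that maximum likelihood over a Gaussian mixture sieve attains the classical deconvolution exponent in $L^1$, up to logarithmic factors, under conditions that they verify for Laplace errors.

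Optimal uniform rates do not follow from such results, because interpolation from an integrated loss costs a power of $n$. For unconstrained smoothing splines one can instead use linearity \citep{EL}. The P-MLE is not linear, and its non-negativity constraint is active on a random set. In terms of $\hat g$, this constraint resembles a sign condition on a higher derivative. Sharp uniform bounds under such conditions are difficult even in regression; see \citet{LS}.

In this paper, we improve \eqref{old} in two ways, without changing the estimator. For arbitrary errors, we raise the exponent from $1/32$ to $1/4$. For a class of ordinary smooth errors, we prove that the P-MLE is minimax optimal in the uniform norm, both for $g$ and for $f$. The optimal rate for $f$ is the one known from \citet{LN}. What is new is that the P-MLE attains it, and we know of no earlier result of this kind for a likelihood-based deconvolution estimator.

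Section~\ref{MethodSection} defines the estimator. Section~\ref{TheorySection} states the convergence results and outlines the main argument, with proofs in the appendices. Section~\ref{PracticalSection} deals with the choice of support, error distribution and penalty parameter. Section~\ref{ConclusionSection} describes what remains open.

\section{The penalised likelihood estimator}\label{MethodSection}

Let $S$ be either a bounded interval $[l,u]$ or $\R$. Let $\F_S$ be the set of densities in the Sobolev space $H^2(\R)$ that vanish outside $S$, and write $\psi(\varphi)=\int(\varphi'')^2$. Members of $\F_{[l,u]}$ vanish, along with their first derivatives, at $l$ and $u$, as \citet{CGK} require. The P-MLE $\hat f$ minimises
\begin{equation}\label{obj}
-\sum_{i=1}^n\log(\varphi*\nu)(Y_i)+\lambda_n\psi(\varphi)
\end{equation}
over $\varphi\in\F_S$, and we put $\hat g=\hat f*\nu$. Here $\nu$ is the error distribution used in the fit. We take $\nu=\mu$ unless stated otherwise.

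By Lemma~\ref{exist}, there is a unique minimiser whenever \eqref{obj} is finite for some $\varphi$. This always holds if $S=\R$, and it holds almost surely if $f\in\F_S$ and $\nu=\mu$. Statements about $\hat f$ apply whenever it exists.

We write $P$ for the distribution of $Y_1$, $P_n$ for the empirical distribution, and $\chi_\mu$ for the characteristic function of $\mu$. We also put
$$\alpha=\frac{\lambda_n}{n},\qquad \theta_n=\frac{\log n}{n},\qquad d_H^2(g_1,g_2)=\int(\sqrt{g_1}-\sqrt{g_2})^2 .$$
Throughout, $n\geqslant3$, and positive constants $c$ and $C$ may change from line to line.

\section{Theory}\label{TheorySection}

\subsection{Arbitrary error distributions}

Our first result allows the support and the error distribution to be misspecified. In the usual case $f\in\F_S$ and $\nu=\mu$, we take $f^*=f$, so that $d_0=0$ below.

\begin{theorem}\label{general}
Let $f\in\F_\R$, and let $\mu$ and $\nu$ be any distributions. Fix $L\geqslant1$ and $f^*\in\F_S$, and put $d_0=d_H(f^**\nu,g)$. Consider either of the following settings.
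\begin{enumerate}[(A)]
\item $S$ has length at most $L$, $s=2$ and $\tau=0$.
\item $\tau$ is the proportion of observations outside a fixed interval $T$ of length $L$, and $s\geqslant2$ is an integer for which $A=\sup_t|t|^{s-2}(|\chi_\mu(t)|+|\chi_\nu(t)|)$ is finite. (The choice $s=2$ is always allowed, with $A=2$.)
\end{enumerate}
Let $\eta=(L^{s+1/2}n^{-s})^{1/(s+1)}$. With probability at least $1-\exp(-n^{1/(s+1)})$, simultaneously for all $\alpha\geqslant\eta+\tau+d_0^2$,
$$\psi(\hat f)\leqslant C,\qquad d_H^2(\hat g,g)\leqslant C\alpha,\qquad\norm{\hat g-g}_\infty\leqslant C\alpha^{\frac12-\frac1{4s}}.$$
The constant $C$ depends only on $s$, $A$ and upper bounds for $\psi(f)$ and $\psi(f^*)$.
\end{theorem}

Setting (A) and the Borel--Cantelli lemma give the direct counterpart of \eqref{old}.

\begin{corollary}\label{quarter}
Let $f\in\F_{[l,u]}$, let $\mu$ be arbitrary, and put $L=\max(1,u-l)$. If $\lambda_n=L^{5/6}n^{1/3}$, then almost surely, for all large $n$,
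$$\norm{\hat g-g}_\infty\leqslant CL^{5/16}n^{-1/4},\qquad d_H^2(\hat g,g)\leqslant CL^{5/6}n^{-2/3},$$
where $C$ depends only on $\psi(f)$.
\end{corollary}

The proof of Theorem~\ref{general} adapts the method of \citet{vdG} for convex models, in which the log-likelihood ratio is replaced by a bounded function.

\subsection{Optimal rates for ordinary smooth errors}

Our main result applies to error densities with one singularity of integer order.

\begin{condE}
The error has a strictly positive density $k$ with $\int\sqrt k<\infty$, and for some integer $\beta\geqslant1$:
\begin{enumerate}[(i)]
\item away from $0$, $k$ is $\beta+1$ times continuously differentiable, and $k^{(j)}/k$ is bounded for $j\leqslant\beta+1$;
\item at $0$, $k^{(j)}$ has no jump for $j\leqslant\beta-2$, while $k^{(\beta-1)}$ has a jump $a\neq0$.
\end{enumerate}
\end{condE}

This holds with $\beta=2$ for symmetric and asymmetric Laplace distributions, for a mixture of a Laplace and a normal distribution, and for $k(x)\propto(1+|x|)^{-t}$ with $t>2$. It holds with $\beta=2j$ for a sum of $j$ i.i.d.\ Laplace variables. We measure the local roughness of $f$ by
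$$\omega(h)=\sup_x\left(\int_x^{x+h}(f'')^2\right)^{1/2}.$$

\begin{theorem}\label{sharp}
Assume Condition E, and let $S=[l,u]$. There is a constant $C_0$, depending only on $k$ and $S$, such that the following holds for every $f\in\F_S$. With probability at least $1-C_0n^{-2}$, simultaneously for all $h\in[\theta_n,u-l]$, the P-MLE with $\lambda_n=nh^{2\beta+4}$ satisfies
$$\norm{\hat g-g}_\infty+h^\beta\norm{\hat f-f}_\infty\leqslant C_0\left(h^{\beta+3/2}\omega(h)+\sqrt{\frac{\log n}{nh}}\right).$$
\end{theorem}

For $2\leqslant q\leqslant\infty$, define
$$\mathcal B_q(M)=\{f\in\F_S:\norm{f''}_q\leqslant M\},\qquad s_q=2-\frac1q,\qquad h_n=\theta_n^{1/(2s_q+2\beta+1)}.$$
On $\mathcal B_q(M)$, H\"older's inequality gives $\omega(h)\leqslant Mh^{1/2-1/q}$. Taking $h=h_n$ yields the following.

\begin{corollary}\label{rates}
In the setting of Theorem~\ref{sharp}, let $f\in\mathcal B_q(M)$ and $\lambda_n=nh_n^{2\beta+4}$. Once $h_n\leqslant u-l$, the bounds
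$$\norm{\hat g-g}_\infty\leqslant C_0(1+M)h_n^{s_q+\beta},\qquad\norm{\hat f-f}_\infty\leqslant C_0(1+M)h_n^{s_q}$$
hold with probability at least $1-C_0n^{-2}$. Almost surely, they hold for all large $n$.
\end{corollary}

The case $q=2$ only assumes $\psi(f)<\infty$, and uses $\lambda_n=\log n$ for every $\beta$. The case $q=\infty$ covers the smoothness assumed for \eqref{old}. The next theorem shows that neither Corollary~\ref{rates} nor the Hellinger bound in Corollary~\ref{quarter} can be improved. Infima are over all estimators.

\begin{theorem}\label{lower}
\begin{enumerate}[(i)]
\item Assume Condition E, let $S=[l,u]$, and suppose $M>\norm{f_0''}_q$ for some $f_0\in\F_S$. There is $c>0$ such that, for large $n$,
$$\inf_{\tilde g}\sup_{f\in\mathcal B_q(M)}\Pr\left(\norm{\tilde g-g}_\infty\geqslant ch_n^{s_q+\beta}\right)\geqslant c,\qquad
\inf_{\tilde f}\sup_{f\in\mathcal B_q(M)}\Pr\left(\norm{\tilde f-f}_\infty\geqslant ch_n^{s_q}\right)\geqslant c.$$
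\item Let $\mu$ be the point mass at $0$ and $S=[0,L]$, with $2\leqslant L\leqslant n^{4/5}$. For absolute constants $c$ and $C$,
$$\inf_{\tilde g}\sup_{f\in\F_S,\ \psi(f)\leqslant C}\mathbb E\,d_H^2(\tilde g,g)\geqslant cL^{5/6}n^{-2/3}.$$
\end{enumerate}
\end{theorem}

Table~\ref{exponents} applies these results to the three error distributions simulated by \citet{CGK}. The Beta$(2,5)$ density is continuous and its derivative has bounded variation, so setting (B) applies with $s=4$. For normal errors, it applies with any $s$ and $T=[-\log n,\log n]$, since almost surely $\tau=0$ eventually.

\begin{table}[ht]
\centering
\caption{Exponent of $1/n$ in the bound on $\norm{\hat g-g}_\infty$ for fixed $[l,u]$.}\label{exponents}
\begin{tabular}{lll}
\hline
Error distribution & Bound \eqref{old} & This paper\\
\hline
Arbitrary & $1/32$ & $1/4$\\
Beta$(2,5)$ & $1/32$ & $7/20$\\
Laplace, $f''$ square integrable & & $7/16$ (optimal)\\
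Laplace, $f''$ bounded & $1/32$ (for continuous $f''$) & $4/9$ (optimal)\\
Normal & $1/32$ & any number below $1/2$\\
\hline
\end{tabular}
\end{table}

The proof of Theorem~\ref{sharp} has four steps.
\begin{enumerate}[1.]
\item We work with the $\beta$-fold integral $V$ of $\hat f-f$. It agrees with $(\hat g-g)/a$ up to lower-order terms.
\item We divide $S$ into intervals of length about $h$, and group these into random cells. Each cell contains a fixed number of intervals on which $\hat f$ is not identically zero. A cell may be long, but the noise acts on a bounded number of degrees of freedom in it.
\item On each cell, the gradient of the log-likelihood either changes sign many times, or satisfies the Euler equation on an interval of length $h$. In both cases it obeys a Poincar\'e inequality.
\item We compare $\hat f$ with $\hat f+t\zeta(f-\hat f)$, which is non-negative for small $t>0$. The weight $\zeta$ decays exponentially in the number of cells from certain marked cells. Step 3 controls the terms involving derivatives of $\zeta$, and this bounds the error on each cell separately.
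\end{enumerate}
Decay measured in mesh intervals is a familiar idea for spline projections \citep{Demko}. Zeros of the gradient at the knots of an estimator are used in shape-constrained estimation by \citet{GJW} and \citet{BW}.

\section{Practical Choices}\label{PracticalSection}

\subsection{Choosing the support}

\citet{CGK} suggest that observations may have to be discarded to obtain consistency for heavy tails. It is enough instead to let the penalty respond to the tails.

\begin{corollary}\label{tails}
Let $f\in\F_\R$, let $\mu$ be arbitrary, and take $S=\R$ and
$$\lambda_n=n\min_{j\in\{1,\ldots,n\}}\left((2j)^{5/6}n^{-2/3}+P_n(|Y|>j)\right).$$
Then $\norm{\hat g-g}_\infty\to0$ almost surely. If $\chi_\mu$ does not vanish on any open interval, then also $\norm{\hat f-f}_\infty\to0$ almost surely. In the setting of Corollary~\ref{quarter}, the latter conclusion holds for every $\mu$.
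\end{corollary}

\begin{proof}
Apply setting (B) with $s=2$ to each interval $[-j,j]$ with $j\leqslant n$. The failure probabilities $n\exp(-n^{1/3})$ are summable, and $\alpha\to0$ by the strong law. Hence, almost surely, $\psi(\hat f)$ is bounded and $\hat g\to g$ uniformly and in $L^1$. The same holds in Corollary~\ref{quarter}.

The characteristic function of $\hat f$ therefore converges to that of $f$ wherever $\chi_\mu\neq0$. This includes a neighbourhood of $0$, so the sequence is tight. Every weak limit has density $f$, by continuity of characteristic functions in the first case, and by analyticity when $S$ is bounded. Thus the distribution functions converge uniformly. The bound on $\psi(\hat f)$ makes the densities uniformly Lipschitz, so they also converge uniformly.
\end{proof}

\subsection{Using a pure error sample}

Let $S=\R$, and let $\nu$ be the empirical distribution of $n'$ errors that are independent of the data. Theorem~\ref{general} applies conditionally on $\nu$, with $f^*=f$ and $s=2$. The variable $(f*\nu)(y)$ has mean $g(y)$ and variance at most $\norm f_\infty g(y)/n'$. Bounding $(\sqrt{f*\nu}-\sqrt g)^2$ by $(f*\nu-g)^2/g$ on $T$, and by $f*\nu+g$ elsewhere, gives
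$$\mathbb E\,d_0^2\leqslant L\norm f_\infty/n'+2P(T^c).$$
So if $P(T)=1$ and $n'/n^{2/3}\to\infty$, then $\lambda_n=2L^{5/6}n^{1/3}$ still gives $\norm{\hat g-g}_\infty=O_P(n^{-1/4})$.

\subsection{Selecting $\lambda_n$}

The rates in Corollary~\ref{rates} can be attained without knowing $q$ or $M$, using the method of \citet{Lep}. Let $h$ and $h'$ range over the numbers $(u-l)2^{-i}\geqslant\theta_n$ with $i\geqslant0$. Write $\hat f_h$ for the P-MLE with $\lambda_n=nh^{2\beta+4}$, and put $\norm\varphi_{(h)}=\norm{\varphi*k}_\infty+h^\beta\norm\varphi_\infty$. Let $\hat h$ be the largest $h$ such that
$$\norm{\hat f_h-\hat f_{h'}}_{(h')}\leqslant4C_0\sqrt{\theta_n/h'}\quad\text{for all }h'\leqslant h.$$
For $f\in\mathcal B_q(M)$ and large $n$, the largest $h_*$ with $Mh_*^{s_q+\beta}\leqslant\sqrt{\theta_n/h_*}$ is of order $h_n$. On the event of Theorem~\ref{sharp}, for $h'\leqslant h_*$, both $\hat f_{h'}$ and $\hat f_{h_*}$ are within $2C_0\sqrt{\theta_n/h'}$ of $f$ in $\norm\cdot_{(h')}$. Therefore $\hat h\geqslant h_*$, and $\norm{\hat f_{\hat h}-f}_{(h_*)}\leqslant6C_0\sqrt{\theta_n/h_*}$. This gives both optimal rates.

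\section{Conclusion}\label{ConclusionSection}

The P-MLE converges much faster than \eqref{old} indicates, for every error distribution. Under Condition E, it is minimax optimal in the uniform norm, and one penalty parameter serves for both the observed and the latent density.

We have not determined the best uniform exponent that is valid for all error distributions. With only a bound on $\psi(f)$, it lies between our $1/4$ and the classical minimax exponent $3/8$ for error-free data. Theorem~\ref{sharp} does not cover error densities that vanish, such as the beta density, or singularities of non-integer order, and its constant is not explicit. Finally, our results concern the exact minimiser of \eqref{obj}, as \eqref{old} does. The effect of imposing non-negativity at only finitely many points remains to be studied.

\appendix

\section{Arbitrary Error Distributions}

\subsection{Preliminary Results}

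We use two Gagliardo--Nirenberg inequalities on $\R$:
\begin{equation}\label{GN}
\norm\varphi_\infty\leqslant C\norm\varphi_1^{3/5}\psi(\varphi)^{1/5},\qquad
\norm\varphi_\infty\leqslant C\norm\varphi_2^{1-\frac1{2s}}\norm{\varphi^{(s)}}_2^{\frac1{2s}}.
\end{equation}

\begin{lemma}\label{exist}
If \eqref{obj} is finite somewhere on $\F_S$, then it has a unique minimiser $\hat f$. For all $\varphi\in\F_S$,
\begin{equation}\label{first}
\int\frac{(\varphi-\hat f)*\nu}{\hat g}\,dP_n\leqslant2\alpha\int\hat f''(\varphi-\hat f)''.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{GN}, a minimising sequence is bounded in $H^2(\R)$. A subsequence converges weakly, and also boundedly and pointwise. The likelihoods converge and $\psi$ is lower semicontinuous, which proves existence for bounded $S$.

For $S=\R$, the same argument gives a minimiser $\hat f$ among non-negative functions with integral at most $1$. Suppose its integral is less than $1$. Adding a small multiple of any test function $\varphi\geqslant0$ is then allowed, so $\int\hat f''\varphi''\geqslant0$. Thus $\hat f''$ is convex and square integrable on $\R$. This forces $\hat f=0$, which is impossible.

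Uniqueness follows from strict convexity. Differentiating along the segment from $\hat f$ to $\varphi$ gives \eqref{first}.
\end{proof}

\subsection{Constructing upper envelopes}

In setting (A), put $T=\R$.

\begin{lemma}\label{envelope}
There is a countable family $\Gamma$ of non-negative integrable functions vanishing outside $T$, with weights satisfying $\sum_\Gamma\exp(-\ell(\gamma))\leqslant1$, such that each $\varphi\in\F_S$ has some $\gamma\in\Gamma$ with
$$\gamma\geqslant\varphi*\nu\text{ on }T,\qquad\int_T(\gamma-\varphi*\nu)\leqslant\eta,\qquad\ell(\gamma)\leqslant Cn\eta(1+\psi(\varphi))^{1/4}.$$
\end{lemma}

\begin{proof}
For $0<t\leqslant1$, the unit ball of $H^s[0,1]$ can be covered by $\exp(Ct^{-1/s})$ uniform balls of radius $t$ \citep{BS}.

In setting (B), Plancherel's theorem gives $\norm{(\varphi*\nu)^{(s)}}_2\leqslant A\psi(\varphi)^{1/2}$. Let $T$ have left endpoint $t_0$, and put $j=\lceil(1+\psi(\varphi))^{1/2}\rceil$. On $[0,1]$, the function $x\mapsto L(\varphi*\nu)(t_0+Lx)$ has $L^1$ norm at most $1$, so its $H^s$ norm is at most $CL^{s+1/2}j$. Since $L^{s+1/2}/\eta=(n\eta)^s$, this ball is covered by $\exp(Cn\eta j^{1/s})$ uniform balls of radius $\eta/2$. Add $\eta/2$ to each centre, take the positive part, and undo the scaling. Give the resulting functions the weight $Cn\eta j^{1/s}+\log(2j^2)$, and take the union over $j\geqslant1$. The bound on the weights holds because $n\eta\geqslant1$ and $s\geqslant2$.

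In setting (A), apply this construction to $\varphi$ itself, on an interval of length $L$ containing $S$. Then convolve the envelopes with $\nu$.
\end{proof}

\subsection{Proving Theorem~\ref{general}}

Put $g^*=f^**\nu$. For integrable $\gamma\geqslant0$, define, with $0/0=0$,
$$r_\gamma=\frac{\gamma-g^*}{\gamma+g^*},\qquad\Delta_\gamma=\int\frac{(\gamma-g^*)^2}{\gamma+g^*}\geqslant d_H^2(\gamma,g^*).$$
Then $|r_\gamma|\leqslant1$, $r_\gamma$ is non-decreasing in $\gamma$, and
$$\int g^*r_\gamma=\frac12\left(\int\gamma-1\right)-\frac{\Delta_\gamma}2,\qquad\int g^*r_\gamma^2\leqslant\Delta_\gamma.$$
From $|g-g^*|\leqslant(\sqrt g-\sqrt{g^*})^2+2\sqrt{g^*}|\sqrt g-\sqrt{g^*}|$ we also get
$$2\int|g-g^*||r_\gamma|\leqslant2d_0^2+4d_0\sqrt{\Delta_\gamma}\leqslant34d_0^2+\Delta_\gamma/8.$$
Since $\exp(x)\leqslant1+x+x^2$ for $|x|\leqslant1$, it follows that
$$8\log\int\exp(r_\gamma/8)\,dP\leqslant\int g\left(r_\gamma+\frac{r_\gamma^2}8\right)\leqslant\frac12\left(\int\gamma-1\right)-\frac{\Delta_\gamma}4+34d_0^2.$$
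Apply Markov's inequality and a union bound. Outside an event of probability $\exp(-n\eta)\leqslant\exp(-n^{1/(s+1)})$, every $\gamma\in\Gamma$ satisfies
\begin{equation}\label{union}
\int r_\gamma\,dP_n\leqslant\frac12\left(\int\gamma-1\right)-\frac{\Delta_\gamma}4+34d_0^2+\frac{8\ell(\gamma)}n+8\eta.
\end{equation}
This event does not depend on $\alpha$.

Let $\gamma$ be the envelope for $\hat f$. We have $1-g^*/\hat g\leqslant2r_{\hat g}$ wherever $\hat g>0$, so \eqref{first} with $\varphi=f^*$ gives
$$\frac\alpha2\left(\psi(\hat f)-\psi(f^*)\right)\leqslant\int r_{\hat g}\,dP_n\leqslant\int r_\gamma\,dP_n+2\tau.$$
Also $\int\gamma-1\leqslant\eta-\int_{T^c}\hat g$. For $\alpha\geqslant\eta+\tau+d_0^2$, inequality \eqref{union} now yields
$$\frac\alpha2\psi(\hat f)+\frac{\Delta_\gamma}4+\frac12\int_{T^c}\hat g\leqslant C\alpha(1+\psi(\hat f))^{1/4}.$$
Hence $\psi(\hat f)\leqslant C$, $\Delta_\gamma\leqslant C\alpha$ and $d_H^2(\hat g,\gamma)\leqslant\norm{\hat g-\gamma}_1\leqslant C\alpha$. The triangle inequality gives $d_H^2(\hat g,g)\leqslant C\alpha$.

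By \eqref{GN}, $\hat g$ and $g$ are bounded by $C$, so $\norm{\hat g-g}_2^2\leqslant C\alpha$. Since $\norm{(\hat g-g)^{(s)}}_2\leqslant C$, the second inequality in \eqref{GN} completes the proof.\qed

\section{Ordinary Smooth Errors}

In this section we prove Theorem~\ref{sharp}. Constants depend only on $k$ and $S=[l,u]$.

\subsection{Preliminary Results}

\subsubsection{The error density}

For an interval $J$, let $\norm\varphi_{BV(J)}$ be the supremum of $|\varphi|$ on $J$ plus its total variation there. For a signed measure $\sigma$, let $[\sigma]_J$ be the supremum of $|\sigma(J')|$ over intervals $J'\subseteq J$. A function $U$ is identified with the measure $U\,dx$. Splitting $\varphi$ into monotone parts and integrating over their level sets gives
\begin{equation}\label{BV}
[\varphi\sigma]_J\leqslant\norm\varphi_{BV(J)}[\sigma]_J.
\end{equation}

Let $\kappa=k^{(\beta)}$ away from $0$, and let $D$ denote the distributional derivative. Condition E gives $D^\beta k=a\delta_0+\kappa$. Consequently $a+\int\kappa=0$, and $\int k^{(j)}=0$ for $1\leqslant j<\beta$.

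Since $\log k$ is Lipschitz on each side of $0$, the density $k$ is bounded, and $ck(y)\leqslant k(y-x)\leqslant Ck(y)$ for $x\in S$ and $y\in\R$. Thus $g$ and $\hat g$ lie between $ck$ and $Ck$, whatever the densities $f$ and $\hat f$ on $S$ may be. For $x\in S$, $j\leqslant\beta$ and $i\in\mathbb Z$, the function $k^{(j)}(\cdot-x)$ has $BV[i,i+1]$ norm at most $Ck(i)$. By averaging, so does $\hat g$. Hence
\begin{equation}\label{gBV}
\norm{\hat g}_{BV(S)}+\norm{1/\hat g}_{BV(S)}\leqslant C,\qquad\norm{k^{(j)}(\cdot-x)/\hat g}_{BV[i,i+1]}\leqslant C.
\end{equation}
Similarly $\norm{\kappa(y-\cdot)}_{BV(S)}\leqslant Ck(y)$. We extend functions $U$ on $S$ by zero, and obtain
\begin{equation}\label{kappa}
|\kappa*U|\leqslant C[U]_S\,k,\qquad\norm{\kappa*U}_{BV(S)}\leqslant C\norm U_1.
\end{equation}
For $m\in\R^{\beta-1}$, put $b_m=\sum_{j=1}^{\beta-1}m_jk^{(j)}(\cdot-u)$, which is zero if $\beta=1$. It satisfies $|b_m|\leqslant C|m|k$ and $\norm{b_m}_{BV(S)}\leqslant C|m|$.

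\begin{lemma}\label{stable}
For all $U\in L^2(S)$ and $m\in\R^{\beta-1}$, we have $\norm U_2+|m|\leqslant C\norm{aU+\kappa*U+b_m}_2$.
\end{lemma}

\begin{proof}
Otherwise there are pairs $(U,m)$ with $\norm U_2+|m|=1$ along which the right side tends to $0$. Pass to a weakly convergent subsequence. The map $U\mapsto\kappa*U$ from $L^2(S)$ to $L^2(\R)$ is Hilbert--Schmidt, and $a\neq0$, so the convergence is strong. The limit is therefore a non-zero pair with $k*\Theta=0$, where $\Theta=D^\beta U+\sum_jm_jD^j\delta_u$.

The Fourier transform of $\Theta$ is entire and vanishes near $0$, so $\Theta=0$. Then $U$ is a polynomial on $(-\infty,u)$ that vanishes on $(-\infty,l)$. Hence $U=0$ and $m=0$, which is a contradiction.
\end{proof}

\subsubsection{The empirical process}

Put $\xi=P_n-P$. Let the \emph{grid} be the finest dyadic subdivision of $S$ with mesh at least $\theta_n$. A \emph{grid interval} is one with both endpoints on the grid. Fix $F$ with $F^{(\beta)}=f$. For a grid interval $R$, let $F_R$ be $F$ minus its $L^2(R)$ projection onto polynomials of degree less than $\beta$.

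\begin{lemma}\label{event}
With probability at least $1-Cn^{-2}$, no observation lies on the grid and:
\begin{enumerate}[(i)]
\item $[\xi]_J\leqslant C\sqrt{\theta_n|J|}$ for every grid interval $J$;
\item $|\int_RF_R\,d\xi|\leqslant C(\sqrt{\theta_n}\norm{F_R}_{L^2(R)}+\theta_n\norm{F_R}_{L^\infty(R)})$ for every grid interval $R$;
\item $\sum_{i\in\mathbb Z}[\xi]_{[i,i+1)}\leqslant C\sqrt{\theta_n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $g\leqslant C$, Bernstein's inequality gives $|\int\varphi\,d\xi|\leqslant C(\sqrt{\theta_n}\norm\varphi_2+\theta_n\norm\varphi_\infty)$ with probability at least $1-2n^{-4}$, for each fixed $\varphi$. Apply this to $1_R$ and $F_R1_R$ for each of the at most $Cn^2$ grid intervals. This proves (ii). Any subinterval of $J$ consists of a grid interval and at most two pieces of single grid steps. Each step has mass at most $C\theta_n$ under both $P$ and $P_n$, so (i) follows.

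Symmetrisation, followed by Doob's inequality for partial sums over the ordered observations in $J$, gives $\mathbb E[\xi]_J\leqslant C\sqrt{P(J)/n}$. So the sum in (iii) has mean at most $Cn^{-1/2}\int\sqrt k$. Changing one observation changes the sum by at most $2/n$, and McDiarmid's inequality gives (iii).
\end{proof}

This event does not depend on $h$. We work on it from now on, and the rest of the argument is deterministic. By (iii), \eqref{BV} and \eqref{gBV},
\begin{equation}\label{smoothnoise}
\left|\int\frac{k^{(j)}(y-x)}{\hat g(y)}\,d\xi(y)\right|\leqslant C\sqrt{\theta_n}\qquad(x\in S,\ j\leqslant\beta).
\end{equation}

\subsubsection{The estimation error and the gradient}

Fix $h\in[\theta_n,u-l]$, so that $\alpha=h^{2\beta+4}$. Put $e=\hat f-f$ and $v=\hat g-g$. On $S$, define
$$V(x)=\int_l^x\frac{(x-t)^{\beta-1}}{(\beta-1)!}e(t)\,dt,\qquad m_j=V^{(\beta-1-j)}(u-)\quad(0\leqslant j<\beta).$$
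Here $m_0=\int e=0$. Write $m=(m_1,\ldots,m_{\beta-1})$ and $b=b_m$. With $V$ extended by zero, we have $e=D^\beta V+\sum_jm_jD^j\delta_u$. Therefore, almost everywhere,
\begin{equation}\label{rep}
v=aV+\kappa*V+b.
\end{equation}
Define
$$\En=\theta_n+\alpha\,\omega(h)^2,\qquad Z=[V]_S+|m|+\sqrt\En.$$
By \eqref{kappa},
\begin{equation}\label{remainder}
|\kappa*V+b|\leqslant CZk.
\end{equation}

The gradient of the average log-likelihood, less the multiplier for the constraint $\int\hat f=1$, is
$$p(x)=\int\frac{k(y-x)}{\hat g(y)}\,dP_n(y)-1+2\alpha\psi(\hat f).$$
Call $\varphi\in H^2(\R)$ \emph{admissible} if it vanishes outside $S$ and $\hat f+t\varphi\geqslant0$ for small $t>0$. Applying \eqref{first} to $(\hat f+t\varphi)/(1+t\int\varphi)$ gives
\begin{equation}\label{KKT}
\int p\varphi\leqslant2\alpha\int\hat f''\varphi''\qquad\text{for admissible }\varphi.
\end{equation}

Introduce the measures $\pi=P_n/\hat g-dy=(\xi-v\,dy)/\hat g$ on $\R$ and $\rho=(-1)^\beta D^\beta p$ on $S$. Using $\int k^{(j)}=0$ and $a+\int\kappa=0$, we find, for $1\leqslant j<\beta$,
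$$(-1)^jp^{(j)}(x)=\int k^{(j)}(y-x)\,d\pi(y),\qquad\rho=a\pi+\left(\int\kappa(y-x)\,d\pi(y)\right)dx.$$
These formulae have two consequences. First, by Fubini's theorem, every bounded measurable $U$ on $S$ satisfies
\begin{equation}\label{dual}
\int_SU\,d\rho+\sum_{j=1}^{\beta-1}(-1)^jm_jp^{(j)}(u)=\int(aU+\kappa*U+b)\,d\pi.
\end{equation}
Secondly, on $S$,
\begin{equation}\label{rho}
\rho=\frac a{\hat g}\,\xi-\frac{a^2V}{\hat g}\,dx+z\,dx,\qquad|z|\leqslant CZ.
\end{equation}
Indeed, by \eqref{rep},
$$z(x)=\int\frac{\kappa(\cdot-x)}{\hat g}\,d\xi-a\int_S\frac{\kappa(\cdot-x)}{\hat g}V-\int\frac{\kappa(\cdot-x)}{\hat g}(\kappa*V+b)-\frac{a(\kappa*V+b)(x)}{\hat g(x)}.$$
The first term is bounded by \eqref{smoothnoise}, the second by \eqref{BV} and \eqref{gBV}, and the last two by \eqref{remainder}.

\subsection{Constructing the cells}

Divide $S$ dyadically into closed \emph{tiles} whose common length lies in $[h,2h)$. These are grid intervals. A tile is \emph{active} if $\hat f$ is not identically zero on it. Let $N=4\beta+8$. Going from left to right, group the tiles into \emph{cells}, ending a cell when it contains $N$ active tiles or reaches $u$. Every cell has length at least $h$. The last cell has at most $N$ active tiles, and the others have exactly $N$. For a cell $I$, put
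$$E_I=\int_IV^2+\alpha\int_I(\hat f'')^2,\qquad G_I=E_I+\En+|I|Z^2,\qquad E_*=\max_IE_I.$$
We have $V^{(\beta+2)}=\hat f''-f''$ and $\alpha=h^{2\beta+4}$. So the Sobolev inequality, scaled to a tile $J\subseteq I$, gives
\begin{equation}\label{sob}
\sup_J|V^{(j)}|\leqslant Ch^{-j-1/2}\sqrt{E_I+\En}\qquad(0\leqslant j\leqslant\beta+1).
\end{equation}
Our aim is to show that $E_*+Z^2\leqslant C\En$.

\begin{lemma}\label{noise}
Every cell $I$ satisfies $[V\xi]_I\leqslant C\sqrt{\En G_I}$.
\end{lemma}

\begin{proof}
For a tile $J\subseteq I$, combining \eqref{BV}, \eqref{sob} and Lemma~\ref{event}(i) gives $[V\xi]_J\leqslant C\sqrt{\theta_nG_I}$.

Next let $R\subseteq I$ be a union of consecutive inactive tiles. On $R$ we have $V^{(\beta)}=-f$, so $V=V_0-F_R$ for a polynomial $V_0$ of degree less than $\beta$. By orthogonality, both $V_0$ and $F_R$ have $L^2(R)$ norm at most $\sqrt{G_I}$. Equivalence of norms on polynomials gives $\norm{V_0}_{BV(R)}\leqslant C\sqrt{G_I/|R|}$. With \eqref{sob}, this shows that $\norm{F_R}_{L^\infty(R)}\leqslant C\sqrt{G_I/h}$. Since $\theta_n\leqslant h$, parts (i) and (ii) of Lemma~\ref{event} give $|\int_RV\,d\xi|\leqslant C\sqrt{\theta_nG_I}$.

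Any subinterval of $I$ splits into at most $N+2$ pieces of tiles and at most $N+1$ such intervals $R$.
\end{proof}

The next lemma deals with the non-negativity constraint.

\begin{lemma}\label{poincare}
For every cell $I$ other than the last, and $0\leqslant j<\beta$,
$$\norm{p^{(j)}}_{L^\infty(I)}\leqslant C|I|^{\beta-j-1/2}\sqrt{G_I}.$$
\end{lemma}

\begin{proof}
We claim that for each $j<\beta$, there is a number $t_j$ between the essential infimum and supremum of $p^{(j)}$ on $I$ with $|t_j|\leqslant Ch^{\beta-j-1/2}\sqrt{E_I}$. Let $O=\{\hat f>0\}$.

Suppose first that $O$ contains the interior of a tile of $I$. Let $\varphi$ be a fixed smooth density, rescaled to have compact support in that interior. Both $\varphi^{(j)}$ and $-\varphi^{(j)}$ are admissible, so \eqref{KKT} gives
$$\left|\int p^{(j)}\varphi\right|=2\alpha\left|\int\hat f''\varphi^{(j+2)}\right|\leqslant C\sqrt{\alpha E_I}\,h^{-j-5/2}=Ch^{\beta-j-1/2}\sqrt{E_I}.$$
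This proves the claim in this case.

Otherwise, each component of the intersection of $O$ with the interior of $I$ meets the interiors of at most two tiles. There are then at least $N/2$ such components, so $I$ contains at least $2\beta+2$ whole components of $O$. Arrange $2\beta+2$ consecutive ones into $\beta+1$ consecutive pairs. We show that on the convex hull of each pair, $p$ takes each sign on a set of positive measure.

At the endpoints of a component $J$ we have $\hat f=\hat f'=0$, because $\hat f$ is non-negative and continuously differentiable on $\R$. So both $\hat f1_J$ and $-\hat f1_J$ are admissible, and
$$\int_Jp\hat f=2\alpha\int_J(\hat f'')^2>0.$$
Thus $p$ takes positive values. Now suppose $p\geqslant0$ almost everywhere on the hull. By \eqref{KKT}, $\int\hat f''\varphi''\geqslant0$ for every test function $\varphi\geqslant0$ supported there. Then $\hat f''$ is convex on the hull, so the set where it is negative is an interval. But on each component, $\hat f'$ takes a positive value, later takes a negative value, and then returns to $0$. So $\hat f''$ is negative and later positive on the first component, and is negative again on the second. This is a contradiction.

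We can therefore take every $t_j$ to be $0$. For $\beta=1$ this is immediate. For $\beta\geqslant2$, the function $p$ is continuous and has at least $\beta+1$ zeros in $I$. By Rolle's theorem, $p^{(j)}$ has at least two zeros for each $j\leqslant\beta-2$. Also $p^{(\beta-1)}$ integrates to zero between two zeros of $p^{(\beta-2)}$. The claim is proved.

The oscillation of $p^{(\beta-1)}$ on $I$ is at most $[\rho]_I$. By \eqref{rho} and Lemma~\ref{event}(i),
$$[\rho]_I\leqslant C\left(\sqrt{\theta_n|I|}+\sqrt{|I|E_I}+|I|Z\right)\leqslant C\sqrt{|I|G_I}.$$
For $j<\beta-1$, the oscillation of $p^{(j)}$ is at most $|I|\norm{p^{(j+1)}}_{L^\infty(I)}$. Since $h\leqslant|I|$, downward induction on $j$ finishes the proof.
\end{proof}

\begin{lemma}\label{short}
Every interval $J\subseteq S$ satisfies $[V/\hat g]_J\leqslant C(\sqrt{|J|E_*}+|J|Z+\sqrt\En)$.
\end{lemma}

\begin{proof}
The bound increases with $|J|$, so it suffices to bound $|\int_JV/\hat g|$ for closed $J$. Let $J^\circ$ be the union of the cells contained in $J$, excluding the last cell of $S$. The rest of $J$ is covered by two cells, and contributes at most $C\sqrt{|J|E_*}$ by the Cauchy--Schwarz inequality.

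Suppose $J^\circ$ is not empty. Up to sign, $\rho(J^\circ)$ is the difference between the values of $p^{(\beta-1)}$ at its endpoints, where this function is continuous. Lemma~\ref{poincare} gives $|\rho(J^\circ)|\leqslant C\sqrt{|J|(E_*+\En+|J|Z^2)}$. Now integrate \eqref{rho} over $J^\circ$, using $|\int_{J^\circ}d\xi/\hat g|\leqslant C\sqrt{\theta_n}$.
\end{proof}

\subsection{Constructing the weight}

Let $\delta\in(0,1)$ be a small number, to be chosen later. Until then, constants do not depend on $\delta$. \emph{Mark} the first cell, the last cell, and a cell with $E_I=E_*$. For each point $l+i\delta$ of $S$ with $i\in\mathbb Z$, also mark a cell containing it. At most $C/\delta$ cells are marked.

At a cell endpoint $x$, put $\zeta(x)=\exp(-\delta d(x))$, where $d(x)$ is the least number of cells separating $x$ from a marked cell. Fix a smooth increasing map $\Phi$ of $[0,1]$ onto itself, with all derivatives zero at both ends, such that $\Phi(t)+\Phi(1-t)=1$. On a cell $I=[x,x']$, put
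$$\zeta(t)=\zeta(x)+(\zeta(x')-\zeta(x))\,\Phi\left(\frac{t-x}{|I|}\right),\qquad\zeta_I=\max_I\zeta.$$
Then $\zeta$ is smooth, equals $1$ on marked cells, and satisfies
\begin{equation}\label{weight}
\zeta\geqslant c\zeta_I\ \text{ and }\ |\zeta^{(j)}|\leqslant C\delta\zeta_I|I|^{-j}\ \text{ on }I\quad(1\leqslant j\leqslant\beta+1),\qquad\sum_I\zeta_I\leqslant C\delta^{-2}.
\end{equation}

A \emph{block} is a gap between consecutive marked cells that contains at least two cells. There are at most $C/\delta$ blocks, and $\zeta=1$ outside them and at their endpoints. A block $B$ has length at most $\delta$, and $\zeta$ has variation at most $2$ on it. Each cell of $B$ has an endpoint with $d(x)\geqslant1$, so
\begin{equation}\label{mass}
\int_B(1-\zeta)\geqslant\delta|B|/4.
\end{equation}

The non-local term in \eqref{rep} is handled by replacing $V$ with a local average where $\zeta$ is small. Let $\bar V$ be zero outside the blocks. On each block $B$, let it be the constant $\bar V_B$ for which
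\begin{equation}\label{mean}
\int_B\frac{(1-\zeta)(V-\bar V_B)}{\hat g}=0.
\end{equation}
Define
$$W=\zeta V+(1-\zeta)\bar V,\qquad Q=\int_S\frac{\zeta V^2+(1-\zeta)\bar V^2}{\hat g},\qquad\Lambda=Q+|m|^2+\alpha\int_S\zeta(\hat f'')^2.$$
By \eqref{mean} and convexity,
\begin{equation}\label{Q}
\int_S\frac{VW}{\hat g}=Q\geqslant\int_S\frac{W^2}{\hat g}.
\end{equation}
Together with \eqref{weight} and \eqref{mass}, this gives
\begin{equation}\label{Lambda}
E_*\leqslant\sum_I\zeta_IE_I\leqslant C\Lambda,\qquad\norm W_2^2+\delta\norm{\bar V}_2^2\leqslant C\Lambda.
\end{equation}

\begin{lemma}\label{weak}
If $\delta$ is less than a constant depending only on $k$ and $S$, then
$$Z^2\leqslant C(\Lambda+\En),\qquad[V-W]_S\leqslant C(\sqrt{\delta\Lambda}+\sqrt\En).$$
\end{lemma}

\begin{proof}
The function $(V-W)/\hat g=(1-\zeta)(V-\bar V)/\hat g$ vanishes outside the blocks, and has integral zero on each block. Also $[(1-\zeta)\bar V/\hat g]_B=|\int_B(1-\zeta)V/\hat g|$ by \eqref{mean}. Therefore
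$$[(V-W)/\hat g]_S\leqslant4\max_B[(1-\zeta)V/\hat g]_B\leqslant12\max_B[V/\hat g]_B.$$
By \eqref{BV}, \eqref{gBV}, \eqref{Lambda} and Lemma~\ref{short}, we get $[V-W]_S\leqslant C(\sqrt{\delta\Lambda}+\delta Z+\sqrt\En)$. Hence
$$Z\leqslant\norm W_1+[V-W]_S+|m|+\sqrt\En\leqslant C(\sqrt\Lambda+\sqrt\En+\delta Z).$$
For small $\delta$, the last term can be absorbed on the left. Both claims follow.
\end{proof}

\subsection{Proving Theorem~\ref{sharp}}

\begin{proposition}\label{energy}
On the event of Lemma~\ref{event}, $E_*+Z^2\leqslant C\En$.
\end{proposition}

\begin{proof}
By \eqref{Lambda} and Lemma~\ref{weak}, it suffices to show that $\Lambda\leqslant\delta^{-3}\En$ for some small $\delta$ depending only on $k$ and $S$. Suppose instead that $\En<\delta^3\Lambda$. Then \eqref{weight}, \eqref{Lambda}, Lemma~\ref{weak} and the Cauchy--Schwarz inequality give
\begin{equation}\label{sums}
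\sum_I\zeta_IG_I\leqslant C\Lambda,\qquad\sum_I\zeta_I\sqrt{\En G_I}\leqslant C\sqrt\delta\,\Lambda,\qquad[V-W]_S\leqslant C\sqrt{\delta\Lambda}.
\end{equation}

\emph{Step 1: the penalty.} The function $-\zeta e$ is admissible, because $\hat f-t\zeta e=(1-t\zeta)\hat f+t\zeta f$. So \eqref{KKT} gives
$$\int p\zeta e\geqslant2\alpha\int\hat f''\left(\zeta\hat f''-\zeta f''+2\zeta'e'+\zeta''e\right).$$
Only active tiles contribute to the right side. On an active tile $J\subseteq I$, we have $\sqrt\alpha\norm{\hat f''}_{L^2(J)}\leqslant\sqrt{G_I}$. Since $e=V^{(\beta)}$, the definition of $\En$, \eqref{sob} and \eqref{weight} give
$$\sqrt\alpha\norm{\zeta f''}_{L^2(J)}\leqslant C\zeta_I\sqrt\En,\qquad\sqrt\alpha\norm{2\zeta'e'+\zeta''e}_{L^2(J)}\leqslant C\delta\zeta_I\sqrt{G_I}.$$
Each cell has at most $N$ active tiles, so by \eqref{sums},
\begin{equation}\label{step1}
2\alpha\int\zeta(\hat f'')^2\leqslant\int p\zeta e+C\sqrt\delta\,\Lambda.
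\end{equation}

\emph{Step 2: integration by parts.} The derivatives of $V$ of order less than $\beta$ vanish at $l$. Also $m_0=0$, and $\zeta=1$ near $u$. Hence
$$\int p\zeta e=\int_S\zeta V\,d\rho+\sum_{j=1}^{\beta-1}(-1)^jm_jp^{(j)}(u)+(-1)^\beta\sum_{j=0}^{\beta-1}\binom\beta j\int_SV\zeta^{(\beta-j)}p^{(j)}.$$
The last cell contributes nothing to the final sum. By Lemma~\ref{poincare} and \eqref{weight}, any other cell contributes at most $C\delta\zeta_I|I|^{-1/2}\sqrt{G_I}\int_I|V|\leqslant C\delta\zeta_IG_I$ in absolute value. The final sum is therefore bounded by $C\delta\Lambda$.

Since $1-\zeta$ vanishes at the endpoints of each block, another integration by parts gives
\begin{align*}
\left|\int_S(1-\zeta)\bar V\,d\rho\right|&\leqslant\sum_B|\bar V_B|\int_B|\zeta'p^{(\beta-1)}|\leqslant C\delta\sum_B\sum_{I\subseteq B}|\bar V_B|\,\zeta_I\sqrt{|I|G_I}\\
&\leqslant C\delta\norm{\bar V}_2\sqrt\Lambda\leqslant C\sqrt\delta\,\Lambda.
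\end{align*}
Put $w=aW+\kappa*W+b$. Applying \eqref{dual} with $U=W$, we obtain
\begin{equation}\label{step2}
\int p\zeta e\leqslant\int w\,d\pi+C\sqrt\delta\,\Lambda=\int\frac w{\hat g}\,d\xi-\int\frac{wv}{\hat g}+C\sqrt\delta\,\Lambda.
\end{equation}

\emph{Step 3: the noise.} We bound the three parts of $w$ using Lemma~\ref{noise}, Lemma~\ref{event}(i) and \eqref{smoothnoise} respectively, together with \eqref{BV}:
\begin{align*}
\left|\int\frac{\zeta V}{\hat g}\,d\xi\right|&\leqslant C\sum_I\zeta_I\sqrt{\En G_I},\\
\left|\int\frac{(1-\zeta)\bar V}{\hat g}\,d\xi\right|&\leqslant C\sum_B|\bar V_B|\sqrt{\En|B|}\leqslant C\sqrt{\En/\delta}\,\norm{\bar V}_2,\\
\left|\int\frac{\kappa*W+b}{\hat g}\,d\xi\right|&\leqslant C\sqrt\En\,(\norm W_1+|m|).
\end{align*}
By \eqref{Lambda}, \eqref{sums} and $\En<\delta^3\Lambda$, each of these is at most $C\sqrt\delta\,\Lambda$.

\emph{Step 4: the quadratic term.} By \eqref{rep}, $v-w=a(V-W)+\kappa*(V-W)$. Using \eqref{Q},
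$$\int\frac{wv}{\hat g}=\int\frac{w^2}{\hat g}+a^2\left(Q-\int_S\frac{W^2}{\hat g}\right)+a\int_S\frac{\kappa*W+b}{\hat g}(V-W)+\int w\,\frac{\kappa*(V-W)}{\hat g}.$$
We have $\norm{(\kappa*W+b)/\hat g}_{BV(S)}\leqslant C\sqrt\Lambda$ and $\norm w_1\leqslant C\sqrt\Lambda$. By \eqref{BV} and \eqref{kappa}, the last two terms are bounded in absolute value by $C\sqrt\Lambda\,[V-W]_S\leqslant C\sqrt\delta\,\Lambda$.

Since $\hat g$ is bounded above on $\R$ and below on $S$, Lemma~\ref{stable} shows that the first term is at least $c(\int_SW^2/\hat g+|m|^2)$. The bracket in the second term is non-negative by \eqref{Q}. Taking $c\leqslant a^2$, we conclude that
\begin{equation}\label{step4}
\int\frac{wv}{\hat g}\geqslant c(Q+|m|^2)-C\sqrt\delta\,\Lambda.
\end{equation}

Combining \eqref{step1}, \eqref{step2}, Step 3 and \eqref{step4} gives $c\Lambda\leqslant C\sqrt\delta\,\Lambda$. Since $\Lambda>0$, this is a contradiction for small enough $\delta$.
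\end{proof}

By Proposition~\ref{energy} and \eqref{sob} with $j=0$ and $j=\beta$,
$$\norm V_\infty+h^\beta\norm{\hat f-f}_\infty\leqslant C\sqrt{\En/h}.$$
Since $v$ is continuous, \eqref{rep} and \eqref{remainder} give $\norm{\hat g-g}_\infty\leqslant C(\norm V_\infty+Z)\leqslant C\sqrt{\En/h}$. Finally, $\sqrt{\En/h}\leqslant h^{\beta+3/2}\omega(h)+\sqrt{\theta_n/h}$, which proves Theorem~\ref{sharp}.\qed

\section{Lower Bounds}

Both parts of Theorem~\ref{lower} follow from standard testing arguments. Fix a smooth density $\varphi$ with compact support in $(0,1)$.

\subsection{The uniform norm}

We use the following form of Theorem 2.5 of \citet{Tsy}. Suppose hypotheses $0,\ldots,K$, with $K\geqslant2$, have targets that are pairwise at distance at least $2t$. Suppose each sample distribution has Kullback--Leibler divergence at most $\log(K)/10$ from that of hypothesis $0$. Then under some hypothesis, any given estimator has error at least $t$ with probability bounded below by an absolute constant.

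Put $h=h_n$. Choose a fixed interval on which $f_0$ is bounded away from zero. Inside it, choose $K\geqslant c/h$ disjoint intervals $[x_j,x_j+h]$. For a small $t_0>0$, put
$$U_j(x)=t_0h^{s_q+\beta}\varphi\left(\frac{x-x_j}h\right),\qquad f_j=f_0+U_j^{(\beta)},\qquad g_j=f_j*k.$$
We have $\int U_j^{(\beta)}=0$ and $\norm{U_j^{(\beta+2)}}_q\leqslant Ct_0$. So $f_j\in\mathcal B_q(M)$ for small $t_0$ and large $n$.

With $g_0=f_0*k$, we have $g_j-g_0=aU_j+\kappa*U_j$, and $|\kappa*U_j|\leqslant Ct_0h^{s_q+\beta+1}k$ by \eqref{kappa}. For large $n$, the $f_j$ are therefore separated by $ct_0h^{s_q}$ in the uniform norm, and the $g_j$ by $ct_0h^{s_q+\beta}$. The divergences are at most
$$n\int\frac{(g_j-g_0)^2}{g_0}\leqslant Ct_0^2nh^{2s_q+2\beta+1}=Ct_0^2\log n.$$
This is less than $\log(K)/10$ for small $t_0$, which proves (i).

\subsection{Hellinger distance}

Let $K=\lfloor L^{5/6}n^{1/3}\rfloor$, so that $K\leqslant n$. Divide $[1,L]$ into $K$ pairs of equal intervals, and select one interval from each pair. Let $f$ be $(1-K/n)\varphi$ plus, on each selected interval, a rescaled copy of $\varphi$ with mass $1/n$. Then
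$$\psi(f)\leqslant\psi(\varphi)\left(1+Kn^{-2}(4K/L)^5\right)\leqslant C.$$

Consider two selections that differ in just one pair. For any $\tilde g\geqslant0$, the contributions of that pair to the two squared Hellinger losses sum to at least $1/n$. The two sample distributions coincide on the event that the pair contains no observation, which has probability $(1-1/n)^n\geqslant1/4$. Summing over pairs and averaging over selections, the risk is at least $K/(8n)$. This proves (ii).\qed

\end{document}
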